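\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hh}{\mathsf{h}}

\title{Optimal deviation rates for mergeable cardinality sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
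\texttt{HyperLogLog} is the best known of the mergeable sketches used to count the distinct elements of a dataset. Gerin (2026) proved exponential deviation inequalities for it. We determine the best exponent that any mergeable sketch can have for a given expected memory.

We work in the random oracle model. Consider a sketch whose merge operation is associative, commutative and idempotent, and which occupies $B$ bits in expectation for cardinalities up to $U$, where $\log\log U\ll B\leq U^{o(1)}$. For each fixed $x\neq1$, every consistent estimator is off by a factor $x$ with worst-case probability at least $\exp(-(1+o(1))B\,\cD(x)/H_0)$, where
$\cD(x)=\frac1x-1+\sum_{k\geq1}\frac1k\log\frac{k+x}{k+1}$ and $H_0=3.257\dots$
A compressed Flajolet--Martin bitmap attains this bound, with an estimator depending on $x$. It also gives an exact confidence interval whose two endpoints are both asymptotically optimal. The proof rests on a sharp inequality between entropy and Kullback--Leibler divergence, valid on every finite semilattice.
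\end{abstract}

\section{Introduction: context and main results}

\subsection{A brief overview of mergeable sketches}

In the \emph{cardinality estimation} problem one reads a multiset once, keeps a small summary of it, and has to estimate the number $N$ of its distinct elements. In \texttt{HyperLogLog} \cite{FFGM} the summary, or \emph{sketch}, consists of $m$ registers, each holding a maximum of hashed values. The sketch of a union is therefore the coordinatewise maximum of the sketches of its parts. This is what makes the algorithm usable on distributed data, and we take it as a definition.

\begin{definition}\label{def:sketch}
A \emph{mergeable sketch} is a finite set $\mathcal S$ of states, together with
\begin{itemize}
\item an associative, commutative and idempotent operation $\vee$, with neutral element $0$;
\item a probability distribution $\mu=(\mu_a)_{a\in\mathcal S}$.
\end{itemize}
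Each element of the dataset is hashed to a state, and the algorithm keeps the merge of all these states.
\end{definition}

This covers \texttt{HyperLogLog} and \texttt{MinCount} \cite{Giroire} with any finite precision. It also covers \emph{bitmaps}, in which each element sets at most one bit and $\vee$ is the bitwise \textsc{or}. The original algorithm of Flajolet and Martin \cite{FM} is a bitmap. We make the usual assumption on the hash function.

\begin{hypothesis}[\textsc{RandomOracle} model]\label{hyp}
Distinct elements are hashed to independent states $X_1,X_2,\dots$ with law $\mu$. The sketch of a dataset with $N$ distinct elements is thus $\Sigma_N=X_1\vee\dots\vee X_N$.
\end{hypothesis}

Estimators and confidence intervals are arbitrary functions of $\Sigma_N$. We say that the sketch \emph{uses $B$ bits up to $U$} if there is a prefix-free binary code on $\mathcal S$ such that, for every $0\leq N\leq U$, the codeword of $\Sigma_N$ has expected length at most $B$.

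Our starting point is the following result. Logarithms are natural, and
\[
\cJ(x)=1/x-1+\log x .
\]

\begin{theorem}[Gerin \cite{Gerin}]\label{th:gerin}
Assume Hypothesis \ref{hyp}. Let $\tilde N$ be the output of \texttt{HyperLogLog} with $m$ registers (initialized at $1$), before multiplication by the debiasing constant. For every $N\geq1$,
\[
\PP(\tilde N\leq xN)\leq e^{-m\cJ(x)}\quad(x\leq 1),\qquad
\PP(\tilde N\geq xN)\leq e^{-m\cJ(x/2)+2m^2/N}\quad(x\geq2).
\]
\end{theorem}

Gerin deduces an exact one-sided confidence interval for $N$, and obtains the rate $\cJ(x)$ in both tails for \texttt{MinCount}. He also discusses how the right tail of \texttt{HyperLogLog} might be improved. We ask how far such improvements can go when both the estimator and the sketch may be changed, and only the memory is fixed.

\subsection{Main results and comments}

The answer involves the rate function
\begin{equation}\label{eq:rate}
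\cD(x)=\frac1x-1+\sum_{k\geq1}\frac1k\log\frac{k+x}{k+1},\qquad x>0,
\end{equation}
and a constant due to Pettie and Wang \cite{PW}:
\[
h_0=1+\sum_{k\geq1}\frac1k\log\Big(1+\frac1k\Big)=2.2577\dots,\qquad H_0=\frac{h_0}{\log 2}=3.2572\dots
\]
The function $\cD$ decreases from $+\infty$ to $0$ on $(0,1]$ and increases to $+\infty$ on $[1,\infty)$.

Limits are taken as $U\to\infty$. The sketch, the estimator and the memory $B$ depend on $U$, and we assume that
\begin{equation}\label{eq:regime}
\log\log U=o(B),\qquad \log B=o(\log U).
\end{equation}
Let $\cR$ be the set of integers in $[B^2,U]$. Convergence in probability is always meant uniformly over $N\in\cR$. An estimator $\hat N$ is \emph{consistent} if $\hat N/N\to1$ in probability.

\begin{theorem}[Optimal deviation rate]\label{th:main}
Assume Hypothesis \ref{hyp} and \eqref{eq:regime}. Every consistent estimator computed from a mergeable sketch using $B$ bits up to $U$ satisfies the following.
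\begin{itemize}
\item \textbf{Left tail.} For every fixed $0<x<1$,
\[
\max_{N\in\cR}\PP(\hat N\leq xN)\geq\exp\Big(-(1+o(1))\frac{B}{H_0}\cD(x)\Big).
\]
\item \textbf{Right tail.} For every fixed $x>1$,
\[
\max_{N\in\cR}\PP(\hat N\geq xN)\geq\exp\Big(-(1+o(1))\frac{B}{H_0}\cD(x)\Big).
\]
\end{itemize}
Conversely, there is a bitmap using $B$ bits up to $U$ with the following property. For each fixed $x\neq1$ it has a consistent estimator for which the corresponding maximum is at most $\exp(-B\cD(x)/H_0)$.
\end{theorem}

For confidence intervals, a single procedure is optimal on both sides at once.

\begin{theorem}[Shortest confidence intervals]\label{th:ci}
Assume Hypothesis \ref{hyp} and \eqref{eq:regime}. Fix $\theta>0$, put $\delta=e^{-\theta B}$, and let $x_-<1<x_+$ be the two solutions of $\cD(x)=\theta H_0$.
\begin{enumerate}
\item Let $[N^-,N^+]$ be computed from a mergeable sketch using $B$ bits up to $U$. Suppose that it contains $N$ with probability at least $1-\delta$ for every $N\in\cR$. Let $\alpha,\beta>0$ be constants. If $\min_{N\in\cR}\PP(N^-\geq\alpha N)\to1$ then $\alpha\leq1/x_+$. If $\min_{N\in\cR}\PP(N^+\leq\beta N)\to1$ then $\beta\geq1/x_-$.
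\item The bitmap of Theorem \ref{th:main} has an explicit interval which contains $N$ with probability at least $1-\delta$ for every $N\geq1$, and such that $N^-/N\to1/x_+$ and $N^+/N\to1/x_-$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Some assumption such as consistency is needed in Theorem \ref{th:main}, since $\hat N=0$ never overestimates.
\item We have $\cD(x)\sim1/x$ as $x\to0$, and $\cD(x)\sim\frac{\pi^2}{12}(x-1)^2$ as $x\to1$. As $x\to\infty$ we have $\cD(x)\sim\frac12\log^2x$, whereas $\cJ(x)\sim\log x$. The optimal right tail thus has a log-normal shape, while the bound of Theorem \ref{th:gerin} is polynomial in $x$.
\item The lower bounds apply in particular to sketches with at most $2^B$ states. Our matching construction has a variable length.
\end{enumerate}
\end{remark}

In words, bringing the probability of an error by a factor $x$ down to $\delta$ costs asymptotically $\frac{H_0}{\cD(x)}\log\frac1\delta$ bits. Here are some rounded values.
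\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$x$ & $0.5$ & $0.9$ & $1.1$ & $2$ & $10$\\
\hline\hline
$\cD(x)$ & $0.448$ & $0.00928$ & $0.00737$ & $0.361$ & $3.49$\\
$H_0/\cD(x)$ & $7.27$ & $351$ & $442$ & $9.03$ & $0.933$\\
\hline
\end{tabular}
\end{center}

\subsection{Some related results}

The closest work is that of Pettie and Wang \cite{PW}, which concerns the variance. They compare the Shannon entropy of a sketch with its Fisher information, both averaged over the logarithm of the cardinality. The ratio is $6H_0/\pi^2\approx1.98$ for the Flajolet--Martin bitmap. They prove that this is optimal in a subclass of mergeable sketches, called \emph{linearizable}, and ask about the general case. We borrow from them the averaging over scales and the candidate for optimality; compressed bitmaps had been studied experimentally by Lang \cite{Lang}. Lower bounds for linearizable sketches are also known for martingale estimators \cite{PWY} and for a fixed number of states \cite{JWY}.

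Our lower bound differs in two ways. It needs no linearizability, and it concerns errors of a fixed size, whose probability is not determined by the Fisher information. The ratio $1.98$ reappears in the limit $x\to1$, see Section \ref{sec:fisher}.

For relative error $\varepsilon$ and failure probability $\delta$, the order of magnitude $\varepsilon^{-2}\log(1/\delta)$ of the memory is known, up to an additive term that depends on the universe. The lower bound is due to Jayram and Woodruff \cite{JW}, and matching algorithms to B{\l}asiok \cite{Blasiok} and Karayel \cite{Karayel}. These results hold up to constant factors and do not give a rate function.

Bounding the deviations of a consistent estimator by a Kullback--Leibler divergence is a classical idea of Bahadur \cite{Bahadur}. The work here is to bound that divergence by the memory.

\section{Preliminaries and heuristic}\label{sec:prelim}

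We write $H$ for the entropy and $\KL$ for the Kullback--Leibler divergence, both in nats. For two states, $a\leq s$ means $a\vee s=s$.

We poissonize the sketch. Let $\cA=\{a\neq0:\mu_a>0\}$, and give each $a\in\cA$ an independent Poisson clock of rate $\mu_a$. Let $S_y$ be the merge of the states whose clock has rung by time $y$. Then $S_y$ is distributed as the sketch of a $\mathrm{Poisson}(y)$ number of elements. The process $(S_y)$ makes sense for arbitrary weights $\mu_a\geq0$, and we do not require them to sum to one.

For $a\in\cA$ define the \emph{absorption time} and its survival function by
\[
\tau_a=\inf\{t:a\leq S_t\},\qquad F_a(t)=\PP(\tau_a>t).
\]
Call a function $F$ on $[0,\infty)$ \emph{admissible} if it is positive and strictly decreasing, satisfies $F(0)=1$, and is a finite linear combination of functions $e^{-rt}$ with $r>0$. Each $F_a$ is admissible, because it is a polynomial in the $e^{-\mu_bt}$ and $F_a(t+z)\leq e^{-\mu_az}F_a(t)$.

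The event $\{\tau_a\leq t\}$ is an increasing function of the set of clocks that have rung. So $\tau_a$ is the lifetime of a monotone system of independent exponential components, and a classical theorem of reliability theory applies to it.

\begin{lemma}[Birnbaum, Esary, Marshall \cite{BEM}]\label{lem:ifra}
If $\tau$ is the lifetime of a monotone system of finitely many independent exponential components, then $t\mapsto-\frac1t\log\PP(\tau>t)$ is non-decreasing.
\end{lemma}

\paragraph{One bit.} Put
\[
\ell(y)=-\log(1-e^{-y})=\sum_{k\geq1}\frac{e^{-ky}}k,\qquad \hh(y)=ye^{-y}+(1-e^{-y})\ell(y).
\]
Thus $\hh(y)$ is the entropy of a bit which equals $0$ with probability $e^{-y}$. For $\kappa>0$, Frullani's integral gives
\begin{equation}\label{eq:cross}
\int_0^\infty\Big(\kappa ye^{-y}+(1-e^{-y})\ell(\kappa y)\Big)\frac{dy}y
=\kappa+\sum_{k\geq1}\frac1k\log\Big(1+\frac1{k\kappa}\Big)=h_0+\cD(1/\kappa).
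\end{equation}
The expression in parentheses on the left is a cross-entropy. Hence a sketch made of a single bit satisfies, whatever its rate,
\begin{equation}\label{eq:onebit}
\int_0^\infty H(S_y)\frac{dy}y=h_0,\qquad\int_0^\infty\KL(S_y\,\|\,S_{y/x})\frac{dy}y=\cD(x).
\end{equation}

\paragraph{Two estimates.} In the variable $L=\log x$, both $\cD$ and $\cJ$ vanish at $L=0$ together with their first derivatives. Their second derivatives are $x\sum_{k\geq0}(k+x)^{-2}$ and $1/x$. This sum is at least $1/x^2$, and by the trapezoid rule it is at least $1/x+1/(2x^2)$. Therefore
\begin{equation}\label{eq:Dlower}
\cD(x)\geq\cJ(x),\qquad \cD(x)\geq\tfrac12\big(\log^2x+\cJ(x)\big).
\end{equation}
We also need the bound $h_0<2.261$. It follows by using $\log(1+\frac1k)\leq\frac12(\frac1k+\frac1{k+1})$ for $k\geq3$.

\paragraph{Heuristic.} By \eqref{eq:onebit}, each bit of a bitmap provides $\cD(x)$ units of divergence for $h_0$ units of entropy over its whole life. A general sketch does not split into independent parts, but its absorption times can play the role of the bits.

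Until time $\tau_a$, a ring of the clock $a$ changes the state. This has a cost, since the final state must remember the ring unless $a$ would have been absorbed anyway. It has a benefit too, since the sketch observes the rate of this clock. We shall bound the cost from below and the benefit from above in terms of $F_a$ alone. Lemma \ref{lem:ifra} says that $F_a$ crosses each exponential at most once, from above, and this will show that exponentials have the best ratio.

\section{Proof of Theorems \ref{th:main} and \ref{th:ci}: entropy versus divergence}

The theorems follow from two propositions. The first one is the core of the paper.

\begin{proposition}\label{prop:key}
For every mergeable sketch, with arbitrary weights $\mu_a\geq0$, and every positive $x\neq1$,
\begin{equation}\label{eq:key}
\int_0^\infty\KL(S_y\,\|\,S_{y/x})\frac{dy}y\ \leq\ \frac{\cD(x)}{h_0}\int_0^\infty H(S_y)\frac{dy}y .
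\end{equation}
Equality holds if and only if the sketch is a bitmap, in the sense that distinct subsets of $\cA$ have distinct merges.
\end{proposition}

The right-hand side is finite, since $H(S_y)$ is $O(y\log(1/y))$ near $0$ and decays exponentially at infinity.

\begin{proposition}\label{prop:bitmap}
Assume \eqref{eq:regime}. For large $U$ there is a bitmap using $B$ bits up to $U$, and a convex function $T:(0,\infty)\to\mathbb R$ computed from its state, such that:
\begin{enumerate}
\item $\PP(T(N)>\log(1/\delta))\leq\delta$ for every $N\geq1$ and every $\delta\in(0,1)$;
\item $T(N/x)/B\to\cD(x)/H_0$ in probability, for every fixed $x>0$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof that Propositions \ref{prop:key} and \ref{prop:bitmap} imply Theorems \ref{th:main} and \ref{th:ci}]
\emph{Step 1: restriction to cardinalities up to $U$.}
The state $S_y$ can be described as follows. First say whether the Poisson number $n$ of elements is zero. If it is not, split the elements into $\lceil n/U\rceil$ blocks of size at most $U$. Write the codeword of the sketch of each block, followed by one bit telling whether this block is the last. This shows that
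\[
H(S_y)\leq\hh(y)+(B+1)\big(\min(y,1)+y/U\big)\log2 .
\]
Now add to $\mathcal S$ a new state which absorbs all the others, and give it weight $1/U$. By the chain rule the new process $S^*$ satisfies
\[
H(S^*_y)=\hh(y/U)+e^{-y/U}H(S_y),\qquad \KL(S^*_y\|S^*_{y/x})\geq e^{-y/U}\KL(S_y\|S_{y/x}).
\]
We have $\int_0^\infty e^{-y/U}(\min(y,1)+y/U)\,dy/y\leq\log U+3$. So Proposition \ref{prop:key}, applied to $S^*$, gives for each fixed $x\neq1$
\begin{equation}\label{eq:window}
\int_0^\infty e^{-y/U}\KL(S_y\|S_{y/x})\frac{dy}y\leq(1+o(1))\frac{B}{H_0}\cD(x)\log U .
\end{equation}

\emph{Step 2: the lower bounds of Theorem \ref{th:main}.}
Let $x>1$ and $p=\max_{N\in\cR}\PP(\hat N\geq xN)$. Fix $x'>x$, and then $\xi\in(0,1)$ with $x(1+\xi)/x'\leq(1-\xi)^2$. Let $y\in[CB^2,U/C]$, where $C$ is a large constant. A Poisson variable with mean $y$ or $y/x'$ is within a factor $1\pm\xi$ of its mean, and hence in $\cR$, except with probability at most $e^{-B^2}$.

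Let $E$ be the set of states where $\hat N\geq(1-\xi)^2y$. By consistency, $\PP(S_y\in E)\to1$ uniformly in $y$. By the choice of $\xi$, $\PP(S_{y/x'}\in E)\leq p':=\min(1,p+e^{-B^2})$. The data processing inequality yields
\[
\KL(S_y\|S_{y/x'})\geq(1-o(1))\log(1/p')-\log2 .
\]
By \eqref{eq:regime}, the integral of $e^{-y/U}/y$ over $[CB^2,U/C]$ is $(1-o(1))\log U$. So \eqref{eq:window} gives $\log(1/p')\leq(1+o(1))B\cD(x')/H_0$. The term $e^{-B^2}$ is therefore negligible in $p'$, and letting $x'\downarrow x$ proves the bound for the right tail.

The left tail is treated in the same way, with $x'<x$, $(1+\xi)^2\leq x(1-\xi)/x'$ and $E=\{\hat N\leq(1+\xi)^2y\}$.

\emph{Step 3: part 1 of Theorem \ref{th:ci}.}
For the right tail we only used that $\PP(\hat N\geq(1-\xi)N)\to1$. This holds for $\hat N=N^-/\alpha$. For every $x>\max(1,1/\alpha)$ we have $\PP(\hat N\geq xN)\leq\PP(N^->N)\leq e^{-\theta B}$. Step 2 gives $\cD(x)\geq\theta H_0$, that is $x\geq x_+$. Hence $1/\alpha\geq x_+$. The claim on $\beta$ follows likewise from the left tail, with $\hat N=N^+/\beta$.

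\emph{Step 4: attainment.}
The set $\{M>0:T(M)\leq\theta B\}$ is an interval, by convexity. Call $N^-$ and $N^+$ its endpoints, and set both equal to $1$ if it is empty. By Proposition \ref{prop:bitmap}, this set contains $N$ with probability at least $1-e^{-\theta B}$. With probability tending to one, it contains $N/x$ if $x_-<x<x_+$ and does not contain $N/x$ if $x\notin[x_-,x_+]$. This proves part 2 of Theorem \ref{th:ci}.

Finally fix $x\neq1$ and take $\theta=\cD(x)/H_0$. Put $\hat N=x(N^--1)$ if $x>1$, and $\hat N=x(\min(N^+,U^2)+1)$ if $x<1$. This estimator is consistent, and the deviation considered in Theorem \ref{th:main} can only occur when the interval misses $N$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}: reduction to the absorption times}

Until the end of Section \ref{sec:conclusion} we fix $x\neq1$ and write
\[
\kappa=1/x,\qquad D=\cD(x),\qquad j(c)=\cJ(1/c)=c-1-\log c\geq0 .
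\]
We first bound the entropy by revealing the clocks continuously in time. This is in the spirit of F\"ollmer's entropy formula \cite{Follmer}; see \cite{KlartagLehec} for a Poisson version.

\begin{lemma}\label{lem:entropy}
For every $y>0$,
\[
H(S_y)\geq\sum_{a\in\cA}\mu_a\int_0^y-F_a(t)\log\Big(1-\frac{F_a(y)}{F_a(t)}\Big)dt .
\]
\end{lemma}

\begin{proof}
Let $P^s_z$ be the law of $s\vee S_z$. Its support does not depend on $z>0$. Put $\Phi(t)=\EE\big[H(P^{S_t}_{y-t})\big]$. This function is continuous on $[0,y]$ and smooth on $[0,y)$, with $\Phi(0)=H(S_y)$ and $\Phi(y)=0$.

The backward equation $\partial_zP^s_z=\sum_a\mu_a(P_z^{s\vee a}-P^s_z)$ gives
\[
\partial_zH(P^s_z)=\sum_a\mu_a\Big(\KL(P_z^{s\vee a}\|P^s_z)+H(P_z^{s\vee a})-H(P^s_z)\Big).
\]
The last two terms make up the generator of $(S_t)$ applied to $s\mapsto H(P^s_z)$. They cancel when we differentiate $\Phi$, and we are left with
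\[
-\Phi'(t)=\sum_a\mu_a\,\EE\big[\KL(P^{S_t\vee a}_{y-t}\,\|\,P^{S_t}_{y-t})\big].
\]
The law $P^{s\vee a}_z$ is carried by the states above $a$. Hence
\begin{equation}\label{eq:support}
\KL(P^{s\vee a}_z\|P^s_z)\geq-\log\PP(a\leq s\vee S_z),
\end{equation}
with equality only if $P^{s\vee a}_z$ is $P^s_z$ conditioned on these states. So the expectation indexed by $a$ is at least $\EE[-\log(1-Y)]$, where $Y=\PP(\tau_a>y\mid S_t)$.

The variable $Y$ has mean $F_a(y)$ and vanishes outside $\{\tau_a>t\}$, an event of probability $F_a(t)$. Apply Jensen's inequality conditionally on this event, and integrate over $t$.
\end{proof}

The next lemma uses commutativity. The state does not depend on the order of the rings, so each clock may be sped up or slowed down on its own schedule.

\begin{lemma}\label{lem:divergence}
Let $y>0$. For each $a\in\cA$ let $c_a:[0,y]\to(0,\infty)$ be continuous, with $\int_0^yc_a(t)\,dt=\kappa y$. Then
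\[
\KL(S_y\|S_{\kappa y})\leq\sum_{a\in\cA}\mu_a\int_0^yF_a(t)\,j(c_a(t))\,dt .
\]
\end{lemma}

\begin{proof}
Let $\mathbb Q$ be the law under which the clock $a$ has rate $\mu_ac_a(t)$ at time $t$. Under $\mathbb Q$, the state at time $y$ has the law that $S_{\kappa y}$ has under $\PP$.

Record the list $(t_i,a_i)_i$ of the rings in $[0,y]$ that change the state. This list determines the state at time $y$. Its density under $\mathbb Q$ is
\[
\prod_i\mu_{a_i}c_{a_i}(t_i)\ \exp\Big(-\sum_a\mu_a\int_0^{y\wedge\tau_a}c_a(t)\,dt\Big),
\]
and its density under $\PP$ is the same with $c_a\equiv1$. By data processing,
\[
\KL(S_y\|S_{\kappa y})\leq\EE\Big[\sum_a\mu_a\int_0^{y\wedge\tau_a}(c_a(t)-1)\,dt-\sum_i\log c_{a_i}(t_i)\Big].
\]
Under $\PP$, the recorded rings of the clock $a$ have mean measure $\mu_aF_a(t)\,dt$. The lemma follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}: comparison with an exponential}

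We use the schedule for which Lemma \ref{lem:divergence} is an equality in the case of one bit of rate $1$. For $z\geq0$ we always write $q=e^{-z}$ and $p=1-q$. Put
\[
\Lambda_z(s)=\log(q+pe^s)-ps,\qquad s(y)=\log\frac{e^{\kappa y}-1}{e^y-1},\qquad
c_y(y-z)=\frac{e^{s(y)}}{q+pe^{s(y)}}\quad(0\leq z\leq y).
\]
Here $\Lambda_z$ is the log-Laplace transform of a centered Bernoulli$(p)$ variable. With $s=s(y)$ held fixed, differentiation gives
\[
c_y(y-z)=\partial_z\log\big(1+(e^z-1)e^s\big),\qquad e^zj(c_y(y-z))=\partial_z\big(e^z\Lambda_z(s)\big).
\]
Consequently, for $0\leq u\leq y$,
\begin{equation}\label{eq:schedule}
\int_0^yc_y(t)\,dt=\kappa y,\qquad\int_u^ye^{-t}j(c_y(t))\,dt=e^{-u}\Lambda_{y-u}(s(y)).
\end{equation}
Tilting Bernoulli$(1-e^{-y})$ by $s(y)$ gives Bernoulli$(1-e^{-\kappa y})$. So $\Lambda_y(s(y))$ is the divergence of the first law from the second, and $\int_0^\infty\Lambda_y(s(y))\,dy/y=D$ by \eqref{eq:onebit}.

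For admissible $F$ define
\[
\cH[F]=\int_0^\infty\frac{dy}y\int_0^y-F(t)\log\Big(1-\frac{F(y)}{F(t)}\Big)dt,\qquad
\cK[F]=\int_0^\infty\frac{dy}y\int_0^yF(t)\,j(c_y(t))\,dt .
\]
Choose any numbers $\nu_a>0$ and set $\tilde F_a(t)=F_a(t/\nu_a)$. Apply Lemma \ref{lem:entropy}, and apply Lemma \ref{lem:divergence} with the schedules $t\mapsto c_{\nu_ay}(\nu_at)$. After a change of variables we obtain
\begin{equation}\label{eq:reduction}
\int_0^\infty H(S_y)\frac{dy}y\geq\sum_a\frac{\mu_a}{\nu_a}\cH[\tilde F_a],\qquad
\int_0^\infty\KL(S_y\|S_{\kappa y})\frac{dy}y\leq\sum_a\frac{\mu_a}{\nu_a}\cK[\tilde F_a].
\end{equation}
It remains to compare $\cH$ and $\cK$. We linearize them at $F(t)=e^{-t}$, which brings in the following functions of $u>0$:
\begin{align*}
G_H(u)&=1+\int_0^\infty\frac{\ell(z)-e^{-z}\ell(u+z)}{u+z}\,dz,\\
G_K(u)&=\int_0^\infty\frac{\Lambda_z(s(u+z))}{u+z}\,dz,\qquad\qquad W(u)=\frac{G_H(u)}{h_0}-\frac{G_K(u)}D .
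\end{align*}
Expand $\ell$ in series and use $1/(u+z)=\int_0^\infty e^{-\lambda(u+z)}d\lambda$. This gives
\begin{equation}\label{eq:GH}
G_H(u)=1+\int_0^\infty e^{-\lambda u}\Big(Z(\lambda)-\frac1{\lambda+1}\sum_{1\leq k\leq\lambda}\frac1k\Big)d\lambda,
\qquad Z(\lambda)=\sum_{k\geq1}\frac1{k(k+\lambda)} .
\end{equation}

\begin{lemma}\label{lem:linear}
Let $F$ be admissible and $\phi(t)=e^tF(t)$. Then
\[
\frac{\cH[F]}{h_0}-\frac{\cK[F]}D\geq\int_0^\infty\phi'(u)e^{-u}W(u)\,du ,
\]
and the integral converges absolutely.
\end{lemma}

\begin{proof}
We check integrability first. The function $\phi'(u)e^{-u}=F(u)+F'(u)$ is bounded and decays exponentially. By \eqref{eq:GH}, $G_H$ is integrable near $0$ and bounded at infinity. By \eqref{eq:schedule}, $0\leq G_K(u)\leq De^u$. Moreover $G_K(u)=O(u)$ at infinity. Indeed, with $y=u+z$, we have
\begin{align*}
\Lambda_z(s(y))&\leq q\,s(y)\leq e^{-z}(\log\kappa+\kappa y)&&\text{if }\kappa>1,\\
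\Lambda_z(s(y))&\leq\log(1+qe^{-s(y)})\leq\log(1+e^{u-\kappa z}/\kappa)&&\text{if }\kappa<1.
\end{align*}
The coefficients of $\phi'(u)$ below are non-negative, so these bounds justify the use of Fubini's theorem.

Insert $\phi(t)=1+\int_0^t\phi'(u)\,du$ in the definition of $\cK$. By \eqref{eq:schedule},
\[
\cK[F]=D+\int_0^\infty\phi'(u)e^{-u}G_K(u)\,du .
\]
For $\cH$, bound the convex function $v\mapsto-\log(1-v)$ from below by its tangent at $v=e^{t-y}$:
\[
-F(t)\log\Big(1-\frac{F(y)}{F(t)}\Big)\geq e^{-t}\phi(t)\,\ell(y-t)+e^{-y}\,\frac{\phi(y)-\phi(t)}{1-e^{t-y}} .
\]
Integrate over $t\in(0,y)$ and expand $\phi$ as before. Since $(e^z\hh(z))'=e^z\ell(z)$, the constant term is $\hh(y)$. For $u=y-z\in(0,y)$, the coefficient of $\phi'(u)$ is
\begin{align*}
\int_u^ye^{-t}\ell(y-t)\,dt+e^{-y}\int_0^u\frac{dt}{1-e^{t-y}}
&=e^{-u}\hh(z)+e^{-y}\log\frac{e^y-1}{e^z-1}\\
&=e^{-u}\Big(\ell(z)+e^{-z}\big(y-\ell(y)\big)\Big).
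\end{align*}
Integrating against $dy/y$ gives $\cH[F]\geq h_0+\int_0^\infty\phi'(u)e^{-u}G_H(u)\,du$.
\end{proof}

\begin{lemma}\label{lem:monotone}
The function $W$ is strictly decreasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
We compare the slopes of $G_H$ and $G_K$ by writing both as Laplace transforms.

\emph{The slope of $G_H$.} The function $\lambda Z(\lambda)$ is increasing, and it equals $\sum_{k\leq\lambda}1/k$ when $\lambda$ is an integer. So the density in \eqref{eq:GH} is at least $Z(\lambda)/(\lambda+1)$, and
\begin{equation}\label{eq:slopeH}
-G_H'(u)\geq\int_0^\infty\lambda e^{-\lambda u}\frac{Z(\lambda)}{\lambda+1}\,d\lambda .
\end{equation}

\emph{The slope of $G_K$.} Write $s(y)=\log\kappa+\chi(\kappa y)-\chi(y)$, where $\chi(v)=\log\int_0^1e^{vt}dt$ is convex and increasing. Then $v\chi'(v)$ is increasing and $\chi(v)-v\chi'(v)$ is decreasing. It follows that
\[
s'(y)\qquad\text{and}\qquad\log\kappa-\big(s(y)-ys'(y)\big)
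\]
both have the sign of $\kappa-1$. Since $s(0^+)=\log\kappa$, so do $s(y)$ and $\Lambda_z'(s(y))$. Therefore
\[
-y^2\,\partial_y\frac{\Lambda_z(s(y))}y=\Lambda_z(s(y))-ys'(y)\Lambda_z'(s(y))\leq\Gamma_z(s(y)),
\]
where $\Gamma_z(s)=\Lambda_z(s)+(\log\kappa-s)\Lambda_z'(s)$.

We have $\Gamma_z'(s)=(\log\kappa-s)\Lambda_z''(s)$, so $\Gamma_z(s)$ decreases as $s$ moves away from $\log\kappa$. Hence, for $y\geq z$,
\begin{equation}\label{eq:b1}
\Gamma_z(s(y))\leq b(z):=\Gamma_z(s(z))\leq\Lambda_z(\log\kappa).
\end{equation}
With $p_\kappa=1-e^{-\kappa z}$ we have $\Lambda_z'(s(z))=p_\kappa-p$, and explicitly
\begin{equation}\label{eq:b2}
b(z)=(p_\kappa-p)\log\kappa-(1-\kappa)ze^{-\kappa z}+p_\kappa\log(p/p_\kappa).
\end{equation}
This function is bounded. Put $\hat b(\lambda)=\int_0^\infty e^{-\lambda z}b(z)\,dz$. For $0<u_1<u_2$ we obtain
\begin{equation}\label{eq:slopeK}
G_K(u_1)-G_K(u_2)\leq\int_{u_1}^{u_2}\!\!\int_0^\infty\frac{b(z)}{(u+z)^2}\,dz\,du=\int_{u_1}^{u_2}\!\!\int_0^\infty\lambda e^{-\lambda u}\,\hat b(\lambda)\,d\lambda\,du .
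\end{equation}

\emph{Comparison.} By \eqref{eq:slopeH} and \eqref{eq:slopeK}, it is enough to prove that
\begin{equation}\label{eq:goal}
\hat b(\lambda)<\frac D{h_0}\,\frac{Z(\lambda)}{\lambda+1}\qquad\text{for all }\lambda>0 .
\end{equation}
We use the bounds
\begin{equation}\label{eq:Z}
(\lambda+1)Z(\lambda)\geq\frac{\pi^2}6,\qquad(\lambda+2)Z(\lambda)\geq\frac52 .
\end{equation}
The first holds term by term. In the second, the term $k=1$ decreases with $\lambda$ and the other terms do not. So the sum is at least $\frac32+2(\frac{\pi^2}6-1)$ for $\lambda\leq1$, and at least $1+\sum_{k\geq2}\frac3{k(k+1)}=\frac52$ for $\lambda\geq1$. We now distinguish three cases.

\smallskip
\emph{Case 1: $\kappa>1$.} Bennett's bound $\Lambda_z(s)\leq pq(e^s-1-s)$ holds for $s\geq0$. With \eqref{eq:b1} and \eqref{eq:Dlower} it gives $b(z)\leq pq\,\cJ(x)\leq pqD$. Hence
\[
\hat b(\lambda)\leq\frac D{(\lambda+1)(\lambda+2)},
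\]
and \eqref{eq:goal} follows from \eqref{eq:Z} because $h_0<5/2$.

\smallskip
\emph{Case 2: $\kappa=e^{-L}$ with $0<L\leq3$.} By Taylor's formula,
\[
\frac{\Lambda_z(-L)}{pq}=\int_0^L\frac{(L-v)e^{-v}}{(q+pe^{-v})^2}\,dv ,
\]
which increases with $z$, whereas $e^{-\lambda z}$ decreases. These two functions are thus negatively correlated under the probability measure $2pq\,dz$. With \eqref{eq:b1} this gives
\[
\hat b(\lambda)\leq\frac{2Q(L)}{(\lambda+1)(\lambda+2)},\qquad Q(L):=\int_0^\infty\Lambda_z(-L)\,dz .
\]
We have $Q(0)=0$ and, using $dp=q\,dz$,
\[
Q'(L)=\int_0^1\frac{p(1-e^{-L})}{1-p(1-e^{-L})}\,dp=\frac L{1-e^{-L}}-1\leq\frac L2+\frac{L^2}{12}.
\]
So $Q(L)\leq L^2/4+L^3/36\leq L^2/3$. The ratio $\cJ(e^L)/L^2=\int_0^1(1-v)e^{-Lv}dv$ is decreasing and exceeds $2/9$ at $L=3$. Then \eqref{eq:Dlower} gives $D\geq\frac{11}{18}L^2$, so that $2Q(L)\leq\frac{12}{11}D$. Now \eqref{eq:goal} follows because $\frac{12}{11}\times2.261<\frac52$.

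\smallskip
\emph{Case 3: $\kappa=e^{-L}$ with $L\geq3$.} In \eqref{eq:b2} use $p_\kappa\log(p/p_\kappa)\leq p-p_\kappa$. This gives
\[
b(z)\leq(L+1)(e^{-\kappa z}-e^{-z})-(1-\kappa)ze^{-\kappa z},
\]
and so, by maximizing a quadratic in $1/(\lambda+\kappa)$,
\[
\hat b(\lambda)\leq(1-\kappa)\Big(\frac{L+1}{(\lambda+1)(\lambda+\kappa)}-\frac1{(\lambda+\kappa)^2}\Big)\leq\frac{(L+1)^2}{4(\lambda+1)^2}.
\]
By \eqref{eq:Dlower}, $D\geq\frac12(L^2+L-1)\geq\frac{11}{32}(L+1)^2$. Hence $\hat b(\lambda)\leq\frac8{11}D/(\lambda+1)^2$, and \eqref{eq:goal} follows because $\frac8{11}\times2.261<1.6444<\frac{\pi^2}6$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}: conclusion}\label{sec:conclusion}

\emph{The function $W$ changes sign.} Let $F(t)=e^{-rt}$ with $r>0$. By scaling, $\cH[F]=h_0/r$. Applying \eqref{eq:reduction} with $\nu_a=1$ to one bit of rate $r$, and using \eqref{eq:onebit}, we get $\cK[F]\geq D/r$. Lemma \ref{lem:linear} then gives
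\[
(1-r)\int_0^\infty e^{-ru}W(u)\,du\leq0 .
\]
Take $r=2$ and $r=1/2$. Together with Lemma \ref{lem:monotone}, this shows that there is $u_*\in(0,\infty)$ such that $W>0$ on $(0,u_*)$ and $W<0$ on $(u_*,\infty)$.

\smallskip
\emph{Choice of the scales.} For $a\in\cA$, choose $\nu_a$ so that $\tilde F_a(u_*)=e^{-u_*}$. By Lemma \ref{lem:ifra},
\[
\phi(t):=e^t\tilde F_a(t)=e^{t(1-\eta(t))},
\]
where $\eta$ is non-decreasing and $\eta(u_*)=1$. So $\phi\geq1$ on $[0,u_*]$, and $\phi$ is non-increasing on $[u_*,\infty)$.

On $(u_*,\infty)$ the integrand $\phi'(u)e^{-u}W(u)$ is therefore non-negative. On $(0,u_*)$ the function $e^{-u}W(u)$ is positive and decreasing, so it is a mixture of indicators of intervals $(0,v)$ with $v\leq u_*$. Each of them contributes $\int_0^v\phi'=\phi(v)-1\geq0$. Lemma \ref{lem:linear} now gives
\[
\cK[\tilde F_a]\leq\frac D{h_0}\cH[\tilde F_a].
\]
Inserting this in \eqref{eq:reduction} proves \eqref{eq:key}.

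\smallskip
\emph{The case of equality.} The bits of a poissonized bitmap are independent, so bitmaps give equality by \eqref{eq:onebit}.

Conversely, assume equality. For each $a$ we must have $\phi'=0$ on $(u_*,\infty)$, so $F_a(t)=e^{-\nu_at}$ by analyticity. Differentiating at $0$ gives $\nu_a=\sum_{a'\geq a}\mu_{a'}$. Thus $\{\tau_a>t\}$ has the same probability as the larger event that no clock $a'\geq a$ has rung by time $t$. Every set of clocks has a positive probability of being exactly the set that has rung. Hence $a$ lies below the merge of a subset of $\cA$ only if it lies below one of its members.

Suppose that $a\leq a'$ for two distinct elements of $\cA$. By the above, applied to $a'$, for every $z>0$ we have
\[
\PP(a'\leq a\vee S_z)=\PP(a'\leq S_z)<\PP(a'\leq S_z\mid a\leq S_z).
\]
So \eqref{eq:support} is strict for $s=0$. Since $\PP(S_t=0)>0$, Lemma \ref{lem:entropy} is then strict for all $y$, a contradiction. Therefore $a$ lies below the merge of a subset of $\cA$ only if it belongs to this subset, and the sketch is a bitmap.\qed

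\subsection{Proof of Proposition \ref{prop:bitmap}}

\emph{The sketch.} For an integer $m\geq1$ put $I=\lceil m\log U\rceil$ and
\[
w_i=\frac1me^{-i/m},\qquad\mu_i=1-e^{-w_i}\qquad(1\leq i\leq I).
\]
Note that $\sum_i\mu_i<\sum_iw_i<1$. Each element sets the bit $i$ with probability $\mu_i$, and sets no bit with the remaining probability. We identify a state with the set $\sigma$ of its non-zero bits, so that $\PP(i\notin\Sigma_N)=e^{-Nw_i}$.

When balls are thrown independently into bins, the indicators of the occupied bins are negatively associated \cite{DR}. In particular they are negatively correlated, and the probability that several given bins are all occupied is at most the product of the individual probabilities.

\smallskip
\emph{The code.} Let $\pi_M$ be the law of independent bits, the $i$-th being $0$ with probability $e^{-Mw_i}$. Then
\begin{equation}\label{eq:loglik}
-\log\pi_M(\sigma)=\sum_{i\notin\sigma}Mw_i+\sum_{i\in\sigma}\ell(Mw_i).
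\end{equation}
Let $\pi$ be the average of the laws $\pi_{e^{k/m}}$, $0\leq k\leq I$. We use a prefix-free code with lengths $\lceil-\log_2\pi(\sigma)\rceil$. For $1\leq N\leq U$, one of the values $e^{k/m}$ lies in $[N,Ne^{1/m}]$, whence
\begin{equation}\label{eq:mixture}
-\log\pi(\sigma)\leq\log(I+1)-e^{1/m}\log\pi_N(\sigma).
\end{equation}
Since $\hh$ is unimodal with maximum $\log2$, comparison with an integral gives
\[
\EE[-\log\pi_N(\Sigma_N)]=\sum_i\hh(Nw_i)\leq mh_0+\log2 .
\]
For $N=0$ we have $-\log\pi_1(\emptyset)<1$. So the sketch uses $mH_0+\log_2(I+1)+O(1)$ bits up to $U$. We take the largest $m$ for which this bound is at most $B$. By \eqref{eq:regime}, $m\sim B/H_0$ and $\log I=o(m)$.

\smallskip
\emph{The statistic.} For a state $\sigma$ put $r=\sum_{i\notin\sigma}\mu_i$, and define
\[
\cL_\sigma(M)=(1-r)^M\prod_{i\in\sigma}\Big(1-\Big(1-\frac{\mu_i}{1-r}\Big)^M\Big),\qquad T(M)=\log\frac{\pi(\sigma)}{\cL_\sigma(M)} .
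\]
The function $T$ is convex because $\ell$ is. Condition on the event that no element sets a bit outside $\sigma$, and use negative association. This gives $\PP(\Sigma_N=\sigma)\leq\cL_\sigma(N)$. Therefore
\[
\PP\big(T(N)>\log(1/\delta)\big)\leq\sum_{\sigma:\ \cL_\sigma(N)<\delta\pi(\sigma)}\cL_\sigma(N)\leq\delta ,
\]
which is part 1. (This way of testing a law against a code is standard, see \cite{Barron}.)

\smallskip
\emph{Its typical value.} Fix $\kappa>0$. Let $N\in\cR$, and consider the two sums in \eqref{eq:loglik} with $M=\kappa N$ and $\sigma=\Sigma_N$. The points $\log(Nw_i)$ have spacing $1/m$, and $Nw_1\to\infty$ while $Nw_I\to0$. After division by $m$, the two expectations are thus Riemann sums for the two terms of \eqref{eq:cross}. The integrands are continuous and decay exponentially in $|\log y|$, so these sums converge uniformly over $N\in\cR$. By negative correlation and the same comparison, both variances are $O(m)$. Hence each sum, divided by $m$, converges in probability, and
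\[
-\frac1m\log\pi_{\kappa N}(\Sigma_N)\to h_0+\cD(1/\kappa).
\]

We have $\EE[r]=O(m/N)\to0$ and $w_i\leq1/m$. So, in probability and uniformly in $i$,
\[
-\log(1-r)=(1+o(1))\sum_{i\notin\Sigma_N}w_i,\qquad-\log\Big(1-\frac{\mu_i}{1-r}\Big)=(1+o(1))w_i .
\]
Each sum in \eqref{eq:loglik} is monotone in $M$, and its limit is continuous in $\kappa$. It follows that $-\frac1m\log\cL_{\Sigma_N}(\kappa N)$ also converges to $h_0+\cD(1/\kappa)$.

Finally, $-\frac1m\log\pi(\Sigma_N)\to h_0$ in probability. The upper bound comes from \eqref{eq:mixture}. The lower bound comes from part 1 with $\delta=e^{-\sqrt m}$, together with the limit of $-\frac1m\log\cL_{\Sigma_N}(N)$. Subtracting, we find that $T(\kappa N)/m\to\cD(1/\kappa)$, which is part 2.\qed

\section{Final comments}

\subsection{Small deviations}\label{sec:fisher}

Let $\mathcal I(y)$ be the Fisher information of $S_y$ for the parameter $\log y$. As $x\to1$ we have $\KL(S_y\|S_{y/x})/\log^2x\to\mathcal I(y)/2$ and $\cD(x)/\log^2x\to\pi^2/12$. By Fatou's lemma, Proposition \ref{prop:key} gives
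\[
\int_0^\infty\frac{H(S_y)}{\log2}\,\frac{dy}y\ \geq\ \frac{6H_0}{\pi^2}\int_0^\infty\mathcal I(y)\,\frac{dy}y
\]
for every mergeable sketch. So the bound $1.98\dots$ of Pettie and Wang \cite{PW}, integrated over all scales and without linearizability, is the limiting case $x\to1$ of \eqref{eq:key}.

\subsection{Two questions left open}

Theorem \ref{th:main} optimizes one tail at a time, and the ratio $N^+/N^-$ in Theorem \ref{th:ci} is only controlled with probability tending to one. One may instead ask for the best pair of exponents that a single point estimator can have in its two tails. This calls for an analogue of Proposition \ref{prop:key} for R\'enyi divergences. We expect bitmaps to remain optimal, but we have not proved it. The difficulty is that the absorption times must then be controlled under a tilted law, to which the memory constraint does not apply.

The second question is to find the optimal rate when the sketch has at most $2^B$ states. Our lower bounds still hold, but the results of \cite{JWY} on the variance suggest that they are no longer attained.

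\end{document}
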